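\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}}{\end{proof}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\Dock}{\mathsf{dock}}

\title{Exchange-Stable Seat Arrangement under Symmetric W-utility\\ is PLS-complete, Even on Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{seat arrangement}, agents are placed on the vertices of a graph. Under W-utility, an agent judges a seat by its worst neighbour. Rodr\'iguez proved that, for symmetric preferences, repeatedly swapping blocking pairs leads to an exchange-stable arrangement, and left open the complexity of finding one. We prove that this problem is PLS-complete, even if preferences are also strict and the seat graph is a disjoint union of triangles. This threshold is sharp, since components with at most two vertices allow a polynomial-time algorithm. Under the same restrictions, we construct arrangements from which every sequence of blocking swaps needs exponentially many steps to reach stability. With exponentially large valuations, both lower bounds also hold when agents add up their valuations of their neighbours.
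\end{abstract}

\section{Introduction}
Suppose that a university has to divide its new students among flats with three bedrooms each. A student's year is only as pleasant as her least agreeable flatmate, and two students will trade rooms whenever both gain by doing so. The accommodation office wants an allocation in which no such trade is left. This is a case of \textsc{seat arrangement} \cite{bodlaender}, in which agents who have valuations for one another are assigned to the vertices of a \emph{seat graph}. Here the seat graph has one triangle for each flat.

Two agents who would both gain by swapping seats form a \emph{blocking pair}, and an arrangement without such a pair is \emph{exchange-stable}. The problem of finding one is called \textsc{Stable Arrangement (STA)}. Under \emph{S-utility}, an agent adds up her valuations of her neighbours. Rodr\'iguez \cite{rodriguez} introduced two alternatives for this problem: \emph{B-utility}, where only the best neighbour counts, and \emph{W-utility}, where only the worst one does.

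For symmetric preferences, an exchange-stable arrangement exists under all three utility types. Finding one is PLS-complete under S-utility \cite{massand}, and takes polynomial time under B-utility \cite[Theorem 2]{rodriguez}. Under W-utility, \cite[Theorem 1]{rodriguez} shows that swapping blocking pairs terminates, but gives no polynomial bound. Whether this case is PLS-complete is posed there as an open problem.

\subsection{Our contribution}
We solve this problem. Preferences are symmetric in all of the following results, and $n$ is the number of agents.
\begin{itemize}
\item STA under W-utility is PLS-complete, even if every component of the seat graph is a triangle, preferences are strict, and all valuations lie in $\{1,\dots,n^2\}$ (Theorem~\ref{thm:pls}).
\item Under the same restrictions, there are initial arrangements from which every sequence of blocking swaps needs $2^{\Omega(n)}$ steps to reach stability (Theorem~\ref{thm:exp}). So no rule for choosing blocking pairs makes the procedure of \cite{rodriguez} polynomial from all starting points. This does not rely on any complexity assumption.
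\item Both results hold under S-utility on triangles, with strict preferences and valuations of polynomially many bits. With negative valuations, even stability up to any fixed factor is PLS-hard (Theorem~\ref{thm:sum}).
\end{itemize}
If the seat graph has maximum degree at most one, STA is solvable in polynomial time (see Proposition~\ref{prop:easy}). Hence neither the component size nor the degree in Theorem~\ref{thm:pls} can be lowered, unless every problem in PLS is solvable in polynomial time. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\hline
Seat graph & B & S & W\\ \hline
Components with at most two vertices & P \cite{rodriguez} & P \cite{bodlaender} & P [P\ref{prop:easy}]\\
Disjoint triangles & P \cite{rodriguez} & PLS-c [T\ref{thm:sum}] & PLS-c [T\ref{thm:pls}]\\
Arbitrary & P \cite{rodriguez} & PLS-c \cite{massand} & PLS-c [T\ref{thm:pls}]\\ \hline
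\end{tabular}
\caption{STA with symmetric preferences. P means polynomial time and PLS-c means PLS-complete. Within brackets, T and P refer to theorems and propositions of this paper.}
\label{tab:summary}
\end{table}

The main obstacle is that all seats look alike, and a swap requires both agents to improve on their worst neighbour. An arrangement that scrambles the gadgets of a reduction can therefore easily be stable. We build two copies of our construction, and use three extra agents to ensure that one copy is intact in every stable arrangement.

\subsection{Related work}
Bodlaender et al.\ \cite{bodlaender} introduced \textsc{seat arrangement}. For several of its variants they located the boundary of tractability between components with two and with three vertices. For symmetric STA they gave a matching algorithm for components with at most two vertices, which Proposition~\ref{prop:easy} adapts. PLS-completeness under S-utility, for unrestricted seat graphs, follows from work of Massand and Simon \cite{massand}. Without symmetry a stable arrangement may fail to exist, and existence on restricted seat graphs is studied in \cite{berriaud,ceylan,kawase}. When preferences come from distances on a line, seating agents in sorted order is stable under W-utility on paths and cycles \cite{rodriguez}, and an analogous result holds for coalitions \cite{haye}.

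PLS-completeness is also known for symmetric additively separable hedonic games \cite{gairing}, where agents move on their own, and for weighted three-dimensional matching when a step may replace up to six triples \cite{dumrauf}. Both problems have additive objectives, whereas W-utility depends only on the order of the valuations. In this respect the closest results are those of Skopalik and V\"ocking \cite{skopalik} on approximate equilibria of congestion games, and of Scheder and Tantow \cite{scheder} on Max-4-SAT with lexicographic weights.

We borrow the following ideas. In Lemma~\ref{lem:network}, the constraints of a copy of a circuit can be switched off while constraints of lower priority prepare that copy for use. This technique is due to Krentel \cite{krentel}. Treating the output bits one at a time, in order of significance, is as in \cite{scheder,skopalik}, and so is the use of rapidly growing weights to rule out approximation.

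\subsection{Paper outline}
Notation is fixed in Section~\ref{sec:prel}. We prove PLS-completeness under W-utility in Section~\ref{sec:sta} and the exponential lower bound in Section~\ref{sec:swaps}. Section~\ref{sec:sum} transfers both to S-utility, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}
\label{sec:prel}
We follow the terminology of \cite{rodriguez}. There are $n$ agents and a seat graph with $n$ vertices. Agent $p$ has a rational valuation $f_p(q)$ for every other agent $q$. Preferences are \emph{strict} if each $f_p$ is injective. They are \emph{symmetric} if $f_p(q)=f_q(p)$ for all $p\neq q$, and this number is then the \emph{score} of $\{p,q\}$.

An \emph{arrangement} is a bijection from agents to vertices. The W-utility of an agent is the minimum of her valuations of her neighbours, and her S-utility is their sum. Both are $0$ on an isolated vertex. Two agents \emph{block} if swapping their seats strictly increases the utility of both, and we call this a \emph{blocking swap}. We abbreviate exchange-stable to \emph{stable}.

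A local search problem is in PLS \cite{jpy} if, in polynomial time, one can produce an initial solution, recognise and evaluate solutions, and find a better neighbouring solution when there is one. A PLS-reduction maps instances forwards and local optima backwards, both in polynomial time. In the problem \textsc{Flip} we are given a Boolean circuit $D$, whose output $D(x)$ is read as a binary number. We must find an input $x$ such that changing a single bit of $x$ cannot increase $D(x)$. \textsc{Flip} is PLS-complete \cite{jpy}.

The first observation is the potential argument of \cite[Theorem 1]{rodriguez} in numerical form. Give the pair $\{p,q\}$ the \emph{weight} $n^{2i}$, where $i$ is the number of distinct scores above its own. Let $\Psi(\sigma)$ be the total weight of the pairs that are adjacent in the arrangement $\sigma$.

\begin{observation}
\label{obs:potential}
With symmetric preferences and W-utility, every blocking swap decreases $\Psi$. Hence STA is in PLS in this case.
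\end{observation}
\begin{proof}
Only the edges incident to the two seats are affected, and the lowest score on these edges strictly increases. Indeed, if neither seat is isolated, this score is the smaller of the two agents' utilities. If one seat is isolated, the utility obtained on the other goes from negative to positive. As there are fewer than $n^2$ edges, $\Psi$ decreases.
\end{proof}

It is convenient to work with costs and to allow ties. A \emph{cost instance} $J$ has a seat graph made of disjoint triangles and a nonnegative integer cost $c(p,q)=c(q,p)$ for each pair of agents. An agent \emph{pays} the larger of her costs to her two neighbours, and two agents block if both pay strictly less after swapping.

To remove ties, number the pairs from $1$ to $\binom n2$ in nondecreasing order of cost, and let $\rho(p,q)$ be the number of $\{p,q\}$. Let $J_W$ be the instance with W-utility and $f_p(q)=n^2-\rho(p,q)$. For an integer $R\geq2$, let $J_S$ be the instance with S-utility and $f_p(q)=-R^{\rho(p,q)}$. Both have symmetric and strict preferences. The \emph{disutility} of an agent is the negative of her utility.

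\begin{observation}
\label{obs:ties}
If a swap lowers what an agent pays in $J$, then it increases her utility in $J_W$ and divides her disutility in $J_S$ by more than $R/2$. Consequently:
\begin{enumerate}
\item[(a)] an arrangement that is stable in $J_W$ or in $J_S$ is stable in $J$;
\item[(b)] after a blocking swap of $J_W$ or $J_S$, neither of the two agents pays more in $J$.
\end{enumerate}
\end{observation}
\begin{proof}
The larger of the agent's two values of $\rho$ drops from some $i$ to at most $i-1$. So her W-utility increases, and her disutility in $J_S$ drops from more than $R^i$ to at most $2R^{i-1}$. This gives (a). Applying the same statement to the reverse swap gives (b).
\end{proof}

\section{Exchange stability (STA) under W-utility}
\label{sec:sta}
We begin with the tractable side. For $k=0$, the following is essentially the algorithm of \cite{bodlaender}.

\begin{proposition}
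\label{prop:easy}
With symmetric preferences and W-utility, STA can be solved in time $n^k$ times a polynomial in the input size, where $k$ is the number of seats of degree at least two.
\end{proposition}
\begin{proof}
By Observation~\ref{obs:potential} it suffices to minimise $\Psi$. Try all ways of filling the $k$ seats. Call a remaining seat \emph{single} if it has no unfilled neighbour. The other remaining seats form components with two vertices. Build a graph on the remaining agents and the single seats. Join every two agents by an edge with the weight of that pair. Join every agent to every single seat by an edge whose weight is the amount that seating her there adds to $\Psi$. A perfect matching of minimum weight, which can be found in polynomial time \cite{edmonds}, gives a best completion.
\end{proof}

The rest of the section proves our main result.

\begin{theorem}
\label{thm:pls}
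STA with symmetric preferences and W-utility is PLS-complete. This holds even if every component of the seat graph is a triangle, preferences are strict, and all valuations lie in $\{1,\dots,n^2\}$.
\end{theorem}

We reduce from \textsc{Flip} through two intermediate problems. \emph{Networks} carry the logic of the reduction. \emph{Block games} simulate networks by swaps that benefit both parties, but still have labelled seats. The last step removes the labels.

\subsection{From circuits to networks}
A \emph{network} has nodes $1,\dots,N$, and we call $u$ \emph{earlier} than $v$ if $u<v$. Node $v$ has $k_v\geq0$ \emph{ports}, numbered $1,\dots,k_v$. Each port is either positive or negative, and has a \emph{reader}, which is a node other than $v$. The \emph{clause} of a node is the set of ports that it reads. The network is \emph{simple} if no clause contains two ports of the same node.

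A \emph{state} gives each node $v$ a position $\pi(v)\in\{0,\dots,k_v+1\}$. Port $i$ of $v$ is \emph{active} if it is positive and $\pi(v)\geq i$, or if it is negative and $\pi(v)\leq i$. A node is \emph{true} if its clause contains an active port, and \emph{false} otherwise. A port of $v$ is \emph{critical} if its reader is earlier than $v$ and it is the only active port in that reader's clause. A state is \emph{settled} if, for every node $v$:
\begin{itemize}
\item if $v$ is true, then $\pi(v)=k_v+1$, or $\pi(v)$ is the number of a critical negative port of $v$;
\item if $v$ is false, then $\pi(v)=0$, or $\pi(v)$ is the number of a critical positive port of $v$.
\end{itemize}
Informally, true nodes slide to the right and false nodes slide to the left, but a node stops if its next step would falsify an earlier node.

\begin{lemma}
\label{lem:network}
From an instance $D$ of \textsc{Flip} one can construct in polynomial time a simple network, such that a solution of $D$ can be computed in polynomial time from any settled state.
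\end{lemma}
\begin{proof}
We write clauses as disjunctions. Every occurrence of $u$ stands for a new positive port of $u$, and every occurrence of $\neg u$ for a new negative port. The ports of a node are numbered as follows: first the negative ones, from the earliest reader to the latest, and then the positive ones, from the latest reader to the earliest. In every state this gives:
\begin{enumerate}
\item[(N1)] If a port of $u$ is active, then so is every port of $u$ with the same sign and a later reader, and no port of $u$ with the opposite sign is active.
\end{enumerate}
A port of $u$ \emph{agrees} if it is positive and $u$ is true, or it is negative and $u$ is false. Call $u$ \emph{set} if its active ports are exactly those that agree. In every settled state:
\begin{enumerate}
\item[(N2)] A node that is not set has a critical port that does not agree.
\end{enumerate}
In particular, a node without an earlier reader is set. Disjunctions of literals form a complete basis, so a sequence of such nodes can evaluate any Boolean circuit on the truth values of earlier set nodes.

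Let $D$ have $\ell$ output bits, the first being the most significant. The \emph{trace} of an input $x$ lists the values of all inputs and gates of $D$ on $x$. Let $r$ be its length. For $1\leq j\leq\ell$, let $\Phi_j$ be a CNF formula in variables $y_1,\dots,y_{j-1}$ and $z_j=(z_{j,1},\dots,z_{j,r})$ which expresses
\[
\text{``$z_j$ is a trace whose output begins with $y_1\cdots y_{j-1}1$''.}
\]
A constant number of clauses per gate and per output bit suffices, and we may assume that no clause mentions a variable twice. The nodes of the network come in the following order.
\begin{enumerate}
\item For $j=1,\dots,\ell$ in turn:
\begin{itemize}
\item for each clause $C$ of $\Phi_j$, a node $h_{j,C}$ with clause $\neg e_j\vee C$;
\item a node $e'_j$ with clause $e_j\vee\bigvee_C\neg h_{j,C}$;
\item a node $\bar y_j$ with clause $\neg e'_j\vee\bigvee_C\neg h_{j,C}$, and then a node $y_j$ with clause $\neg\bar y_j$.
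\end{itemize}
\item For all $j$ and $i$, a node $z'_{j,i}$ with clause $z_{j,i}\vee\neg y_j$.
\item A circuit with inputs $y,z'$ and outputs $w_1,\dots,w_r$, which computes the following. Let $x$ be the input part of $z'_j$ for the largest $j$ with $y_j=1$, or the zero vector if there is no such $j$. Let $x'$ be the first single-bit change of $x$ with $D(x')>D(x)$, or $x'=x$ if there is none. Then $w$ is the trace of $x'$.
\item For all $j$ and $i$, the node $z_{j,i}$, with clause $w_i$.
\item For all $j$ and $i$, nodes $z^+_{j,i}$ and $z^-_{j,i}$ with clauses $z_{j,i}$ and $\neg z_{j,i}$, respectively. They are followed by circuits that compute, for all $j$,
\[
t_j=\bigwedge_{i=1}^r\big((w_i\wedge z^+_{j,i})\vee(\neg w_i\wedge z^-_{j,i})\big).
\]
\item For all $j$, the node $e_j$, with clause $t_j$.
\end{enumerate}
The network is simple. Fix a settled state, and identify nodes with their truth values. Only the nodes $z_{j,i}$ and $e_j$ have earlier readers, so all other nodes are set. In particular, $y_j$ is true if and only if $e'_j$ and all the $h_{j,C}$ are true. We show that the vector $x$ of item 3 solves $D$. Read $y=y_1\cdots y_\ell$ as a binary number.

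\begin{claim}
\label{cl:sound}
$D(x)\geq y$.
\end{claim}
\begin{claimproof}
Assume $y\neq0$, and let $j$ be largest with $y_j=1$. Since $e'_j$ and all the $h_{j,C}$ are true, the positive port of $e_j$ is active. By (N1) its negative ports are inactive. So in each $h_{j,C}$ some port coming from $C$ is active.

As $y_j$ is true, $z'_{j,i}$ is true exactly when the positive port of $z_{j,i}$ that it reads is active. By (N1), an active positive port of $z_{j,i}$ in $h_{j,C}$ therefore implies $z'_{j,i}=1$, and an active negative one implies $z'_{j,i}=0$. Hence $(y_1,\dots,y_{j-1},z'_j)$ satisfies $\Phi_j$. So $D(x)$ begins with $y_1\cdots y_j$, while the remaining bits of $y$ are $0$.
\end{claimproof}

\begin{claim}
\label{cl:complete}
If $(y_1,\dots,y_{j-1},w)$ satisfies $\Phi_j$, then $y_j=1$.
\end{claim}
\begin{claimproof}
Suppose that $y_j=0$. Note that $z_{j,i}$ has truth value $w_i$, and $e_j$ has truth value $t_j$.

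Assume first that $t_j$ is true. Then each $z_{j,i}$ has an active port that agrees, so it is set by (N1) and (N2). Hence each $h_{j,C}$ has an active port coming from $C$. No negative port of $e_j$ is then critical, so $e_j$ is set. Thus $e'_j$ and all the $h_{j,C}$ are true, contradicting $y_j=0$.

Now assume that $t_j$ is false. The only positive port of $e_j$ is read by $e'_j$. If it were critical, then $e'_j$ and all the $h_{j,C}$ would again be true. So $e_j$ is set, and all its negative ports are active. Every earlier reader of $z_{j,i}$ now has an active port $\neg e_j$ or $\neg y_j$, so $z_{j,i}$ has no critical port and is set. As this holds for all $i$, the node $t_j$ is true, a contradiction.
\end{claimproof}

If $x$ does not solve $D$, then $D(x')>y$ by Claim~\ref{cl:sound}. Let $j$ be the first position where $D(x')$ and $y$ differ. Then $y_j=0$ and $D(x')$ begins with $y_1\cdots y_{j-1}1$, contradicting Claim~\ref{cl:complete}.
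\end{proof}

\subsection{From networks to block games}
A \emph{block game} consists of \emph{blocks}, each lying on side $X$ or side $Y$. A block has some \emph{slots} and equally many \emph{tokens}. The slots are partitioned into \emph{links}, each consisting of one slot from each side. There is a nonnegative integer $\alpha(t,s)$ for every token $t$ and slot $s$ of the same block, and a nonnegative integer $\gamma(t,t')=\gamma(t',t)$ for every two tokens on opposite sides.

A \emph{placement} assigns the tokens of each block bijectively to its slots. A slot $s$, and the token $t$ on it, \emph{face} the token $t'$ on the slot linked to $s$. The token $t$ then \emph{pays}
\[
\max\{\alpha(t,s),\gamma(t,t')\}.
\]
A placement is \emph{stable} if no two tokens of one block both pay strictly less after exchanging slots.

Given a network, we create the following blocks for each node $v$, where $m=2k_v$.
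\begin{itemize}
\item A \emph{track}, on side $X$. It has a slot $\Dock$ and slots $s_0,\dots,s_m$, which form its \emph{rail}. Its tokens are two \emph{drivers} $d_0,d_1$ and $m$ \emph{beads} $q_1,\dots,q_m$. The \emph{homes} of $q_j$ are $s_{j-1}$ and $s_j$, so each bead has one even and one odd home. Drivers have no homes. The \emph{key} of port $i$ of $v$ is $q_{2i}$ if the port is positive, and $q_{2i-1}$ if it is negative.
\item A \emph{gate}, on side $Y$. It has a slot $\Out$ and one \emph{input} slot for each port in the clause of $v$. The input for port $i$ of $u$ is linked to slot $s_{2i-1}$ of the track of $u$. One token $g$ is the \emph{guard}, and the others are \emph{blanks}. The \emph{keys of the gate} are the keys of the ports in the clause of $v$.
\item Two \emph{relays}, each with slots $\In$ and $\Out$. Relay $A$ is on side $X$ and has tokens $a_0,a_1$. Relay $B$ is on side $Y$ and has tokens $b_0,b_1$. We link $\Out$ of the gate to $\In$ of $A$, $\Out$ of $A$ to $\In$ of $B$, and $\Out$ of $B$ to $\Dock$.
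\item For each even $j\in\{0,\dots,m\}$, a \emph{spring}, on side $Y$, with slots $\In,\Out$ and tokens $r_0,r_1$. Its slot $\In$ is linked to $s_j$. Its slot $\Out$ is linked to a new block on side $X$ with a single slot and a single token.
\end{itemize}
The gate evaluates the clause, and the relays pass the result to the track. There, $d_1$ moves right along the rail or $d_0$ moves left. The springs give each bead a strict reason to let a driver pass, in either direction.

Let $\mu=\max_v 2k_v$, let $L_v=(N+1-v)(\mu+20)$ for $1\leq v\leq N+1$, and let $Z=L_1+11$. Table~\ref{tab:costs} gives the values of $\alpha$ and $\gamma$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
\hline
Track & $\alpha(d_1,s_i)=L-1-i$, \quad $\alpha(d_0,s_i)=L-1-m+i$\\
& $\gamma(d_1,b_0)=\gamma(d_0,b_1)=L$\\
& $\alpha(q_j,s_i)=4$ if $s_i$ is the odd home of $q_j$, \quad $\alpha(q_j,\Dock)=Z+2m+1$\\
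& $\alpha(q_j,s_i)=Z+2m-i$ if $i<j-1$, \quad $\alpha(q_j,s_i)=Z+i$ if $i>j$\\ \hline
Gate & $\alpha(g,\Out)=L+9$, \quad $\alpha(o,\Out)=1$ for every blank $o$\\
& For each token $t$ of the track of a node $u$ that has a port read by $v$:\\
& \quad if $t$ is a key of the gate, then $\gamma(o,t)=2$ for every blank $o$;\\
& \quad if $t$ is a driver and $v<u$, then $\gamma(g,t)=1$;\\
& \quad in all other cases, $\gamma(g,t)=L+10$\\ \hline
Relay $A$ & $\alpha(a_0,\In)=L+3$, \quad $\alpha(a_1,\Out)=L+7$, \quad $\gamma(a_1,g)=L+8$\\ \hline
Relay $B$ & $\alpha(b_0,\Out)=L+1$, \quad $\alpha(b_1,\Out)=L+5$\\
& $\gamma(b_0,a_0)=L+2$, \quad $\gamma(b_1,a_0)=L+4$, \quad $\gamma(b_1,a_1)=L+6$\\ \hline
Spring at $s_j$ & $\alpha(r_0,\Out)=2$, \quad $\alpha(r_1,\Out)=6$\\
& $\gamma(r_0,t)=3$ and $\gamma(r_1,t)=5$ if $s_j$ is a home of $t$\\
& $\gamma(r_1,t)=7$ for every other token $t$ of the track\\ \hline
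\end{tabular}
\caption{Values for the blocks of node $v$, where $L=L_v$. All unlisted values are $0$.}
\label{tab:costs}
\end{table}

All values of $\gamma$ are smaller than $Z$. A driver of $v$ on the rail meets a $\gamma$-value of at most $L_{v+1}+10<L_v-1-m$, so it pays exactly its $\alpha$-value, which lies between $1$ and $L_v-1$.

A placement is \emph{sorted} if every bead is on one of its homes. Each track then has one driver on $\Dock$ and the other on some rail slot $s_j$. The bead $q_i$ must be on $s_{i-1}$ for $i\leq j$, and on $s_i$ for $i>j$. Thus $s_{2i-1}$ holds the key of a positive port $i$ exactly when $j>2i-1$, and the key of a negative port $i$ exactly when $j<2i-1$.

\begin{lemma}
\label{lem:blocks}
Consider a stable placement of the block game constructed from a network.
\begin{enumerate}
\item[(a)] If the network is simple, the placement is sorted.
\item[(b)] If the placement is sorted, a settled state $\pi$ can be read off from the drivers. If $\pi(v)=0$, the track of $v$ has a driver on $s_0$.
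\end{enumerate}
\end{lemma}
\begin{proof}
We first prove three claims about every stable placement. We write $t\colon x\to y$ if an exchange changes the payment of $t$ from $x$ to $y$. Throughout, $L=L_v$ for the node $v$ under discussion.

\begin{claim}
\label{cl:gate}
If the guard of $v$ is on an input, it faces a key of its gate or a driver of a node later than $v$. If some input faces a key of the gate, then the guard faces such a key.
\end{claim}
\begin{claimproof}
If the first statement fails, exchange $g$ with the blank $o$ on $\Out$. This gives $g\colon L+10\to L+9$ and $o\colon1\to0$. If the second fails, some blank faces a key and pays $2$. It would pay at most $1$ on the guard's slot. The guard pays at least $1$, and would pay $0$ on the blank's slot.
\end{claimproof}

\begin{claim}
\label{cl:relay}
If the guard of $v$ is on an input, the slot $\Dock$ of $v$ holds $d_0$. Otherwise it holds $d_1$.
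\end{claim}
\begin{claimproof}
If $b_0$ faces $a_0$, the exchange in $B$ gives $b_0\colon L+2\to L+1$ and $b_1\colon L+5\to L+4$. If $b_1$ faces $a_1$, it gives $b_1\colon L+6\to L+5$ and $b_0\colon L+1\to0$. So neither happens, and the slots $\In$ of the two relays hold $a_i$ and $b_i$ for the same $i$.

If the guard is on an input and $i=0$, the exchange in $A$ gives $a_0\colon L+3\to L+2$ and $a_1\colon L+7\to0$. If the guard is on $\Out$ and $i=1$, it gives $a_1\colon L+8\to L+7$ and $a_0\colon L+4\to L+3$. Hence $i=1$ exactly when the guard is on an input.

The slot $\Dock$ faces $b_{1-i}$. If $d_{1-i}$ were on the rail, it would lower its payment to $0$ by moving to $\Dock$. The occupant of $\Dock$ would be $d_i$, paying $L$, or a bead, paying $Z+2m+1$. Either of them pays less on every rail slot. So $\Dock$ holds $d_{1-i}$.
\end{claimproof}

\begin{claim}
\label{cl:bead}
Suppose that $s_i$ is a home of the bead $q$, but is not a home of its current occupant. Then $q$ would pay strictly less on $s_i$, unless $s_i$ faces the guard of a gate of which $q$ is not a key.
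\end{claim}
\begin{claimproof}
An even slot that is a home of its occupant faces $r_1$, since otherwise the exchange in its spring gives $r_0\colon3\to2$ and $r_1\colon6\to5$. Every other even slot faces $r_0$, since otherwise the exchange gives $r_0\colon2\to0$ and $r_1\colon7\to6$.

So if $i$ is even, $q$ would pay $3$ on $s_i$, and it pays at least $4$ on every other slot. If $i$ is odd, then $q$ would pay $4$ on $s_i$, apart from the stated exception. It currently pays $5$ if it is on its even home, and at least $Z$ otherwise.
\end{claimproof}

\emph{Proof of (a).} By Claim~\ref{cl:relay} all beads are on rails. Suppose that an odd slot holds a bead for which it is not a home. As the network is simple, this bead is not a key of the gate linked to that slot. By Claim~\ref{cl:gate} the slot does not face the guard. So the exception in Claim~\ref{cl:bead} does not apply to any slot that holds a bead away from its homes.

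Fix a track. Suppose that some $q_j$ is on a slot $s_i$ with $i<j-1$, and choose $i$ as small as possible. By this choice, $q_{i+1}$ is on a slot $s_{i'}$ with $i'>i$, and by Claim~\ref{cl:bead} it would pay less on $s_i$. The bead $q_j$ pays $Z+2m-i>Z+m$. On $s_{i'}$ it would pay either $Z+2m-i'$ or at most $Z+m$. This contradicts stability.

Now suppose that some $q_j$ is on $s_i$ with $i>j$, and choose $i$ as large as possible. By this choice and the previous paragraph, $q_i$ is on $s_{i-1}$. By Claim~\ref{cl:bead} it would pay less on $s_i$. The bead $q_j$ pays $Z+i$, and would pay at most $Z+i-1$ on $s_{i-1}$. This is again a contradiction, so the placement is sorted.

\emph{Proof of (b).} Suppose that $d_1$ is on $s_j$ with $j<m$. It would pay less on $s_{j+1}$, which holds $q_{j+1}$. By stability and Claim~\ref{cl:bead}, the slot $s_j$ faces the guard of a gate of which $q_{j+1}$ is not a key. So $j=2i-1$ for a negative port $i$. In the same way, if $d_0$ is on $s_j$ with $j>0$, the exchange with $q_j$ shows that $d_0$ faces a guard and that $j=2i-1$ for a positive port $i$. In particular, a driver on an odd slot always faces a guard.

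Define $\pi(v)=k_v+1$ if $d_1$ is on $s_m$, $\pi(v)=0$ if $d_0$ is on $s_0$, and $\pi(v)=i$ if a driver is on $s_{2i-1}$. Exactly one of these cases applies. Port $i$ is then active if and only if $s_{2i-1}$ holds its key or a driver. As each bead has only one odd home, no key is on the slot of another port.

By Claim~\ref{cl:gate}, and since drivers on odd slots face guards, a node is true if and only if its guard is on an input. By Claim~\ref{cl:relay}, this holds if and only if $d_1$ is on its rail. It remains to show that port $i$ of $u$ is critical if $\pi(u)=i$. The guard of its reader $v$ faces a driver of $u$. By Claim~\ref{cl:gate}, $v$ is earlier than $u$ and no input of $v$ faces a key of the gate. No other input of $v$ faces a driver, because the gate has only one guard. So the port is critical, and $\pi$ is settled.
\end{proof}

\subsection{From block games to triangles}
Let $\Gamma$ be a block game, and let the integer $M$ exceed all its values of $\alpha$ and $\gamma$. Take two disjoint copies of $\Gamma$, with $\gamma=0$ between the copies. Let $\nu$ be the total number of links. Number all the blocks from $1$ to $\kappa$, and put $\beta=M+\kappa+1$.

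The cost instance $J(\Gamma)$ has $\nu+1$ triangles. Its agents are two \emph{hosts} $K,K'$ and the members of three \emph{classes}: the $\nu$ tokens of side $X$, the $\nu$ tokens of side $Y$, and $\nu+1$ \emph{anchors}. There is an anchor $p_\lambda$ for every link $\lambda$, and a spare anchor $p_*$. The costs are as follows.
\begin{itemize}
\item Two agents of the same class have cost $\beta+2$.
\item A host has cost $\beta+1$ with each token, $\beta$ with each anchor, and $0$ with the other host.
\item Tokens $t,t'$ on opposite sides have cost $\gamma(t,t')$.
\item For a token $t$ and a link $\lambda$, let $s$ be the slot of $\lambda$ on the side of $t$, and let $i$ be the number of the block containing $s$. Then $c(t,p_\lambda)=\alpha(t,s)$ if $t$ belongs to block $i$, and $c(t,p_\lambda)=M+i$ otherwise.
\item For every token $t$, $c(t,p_*)=M$.
\end{itemize}
An arrangement \emph{represents} a placement of one copy of $\Gamma$ if, for every link $\lambda$ of that copy, $p_\lambda$ shares a triangle with the two tokens placed on $\lambda$. These tokens then pay the same in the arrangement as in the placement, both before and after any exchange within a block. So a placement represented by a stable arrangement is stable.

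\begin{lemma}
\label{lem:triangles}
Every stable arrangement of $J(\Gamma)$ represents a placement of at least one copy of $\Gamma$.
\end{lemma}
\begin{proof}
Fix a stable arrangement. A triangle is \emph{plain} if it contains no host. A \emph{guest} is a token or anchor that sits with a host. An agent \emph{clashes} if it has a neighbour of its own class. Note that all costs between different classes are below $\beta$.

\begin{claim}
\label{cl:rainbow}
The hosts sit together with an anchor, and every other triangle contains one agent of each class.
\end{claim}
\begin{claimproof}
Suppose that a plain triangle lacks the class of a guest $p$. Then it contains a clashing agent, and for any such agent $u$ we have:
\begin{quote}
$(*)$ $p$ and $u$ block, unless $p$ has a neighbour in the class of $u$.
\end{quote}
Indeed, the payment of $p$ falls from at least $\beta$ to less than $\beta$, and that of $u$ falls from $\beta+2$ to at most $\beta+1$.

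Assume that the hosts sit apart. Then there are four guests and $\nu-1$ plain triangles.

\textbf{Case 1:} the guests all belong to one class. This class has at most $\nu-3$ other members, so some plain triangle lacks it, and $(*)$ gives a blocking pair.

\textbf{Case 2:} the guests belong to exactly two classes. The third class has at least $\nu$ members, so some plain triangle contains two of them. This triangle lacks the class of some guest, and $(*)$ gives a blocking pair.

\textbf{Case 3:} all three classes occur among the guests. Let $p,p'$ be the two guests of the same class. No other class contains both a neighbour of $p$ and a neighbour of $p'$. So if a plain triangle lacked their class, $(*)$ would give a blocking pair containing $p$ or $p'$. Their class therefore has at least $\nu+1$ members, and they are anchors. The other guests are tokens $t,t'$ from opposite sides. Up to renaming, the triangles of the hosts are either $\{K,p,p'\}$ and $\{K',t,t'\}$, or $\{K,p,t\}$ and $\{K',p',t'\}$. Swap $K'$ with $p$ in the first case, and with $t$ in the second. The payment of $K'$ falls from $\beta+1$ to $\beta$, and that of the other agent falls from more than $\beta$ to less than $\beta$.

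All three cases contradict stability, so the hosts sit together with a single guest. By $(*)$, each of the $\nu$ plain triangles contains the class of this guest. So the guest is an anchor, and each plain triangle contains exactly one anchor. If some triangle contained two tokens of one side, another would contain two tokens of the other side. A token of the first triangle and a token of the second would then block, since each would go from paying $\beta+2$ to paying less than $\beta$.
\end{claimproof}

Every token thus sits with exactly one anchor. Say that a token \emph{visits} block $i$ if this anchor is some $p_\lambda$, and the slot of $\lambda$ on the token's side lies in block $i$. Suppose that some token $t$ visits a block $i$ other than its own, and choose $i$ as large as possible. Block $i$ has as many tokens as slots, so one of its tokens $t'$ does not visit it. Then $t'$ either sits with $p_*$ or visits a block $i'<i$. After swapping $t$ and $t'$, the payment of $t$ falls from $M+i$ to at most $M+i-1$, and that of $t'$ falls from at least $M$ to less than $M$. This contradicts stability.

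Hence tokens visit only their own blocks. Only one anchor sits with the hosts, so in at least one copy all the anchors $p_\lambda$ are in plain triangles. The arrangement represents a placement of that copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
Membership in PLS is Observation~\ref{obs:potential}. Given an instance $D$ of \textsc{Flip}, construct the simple network of Lemma~\ref{lem:network}, its block game $\Gamma$, and the instance $J(\Gamma)_W$. This takes polynomial time, and the instance has the required form. A stable arrangement of $J(\Gamma)_W$ is stable in $J(\Gamma)$ by Observation~\ref{obs:ties}. It yields a stable placement by Lemma~\ref{lem:triangles}, then a settled state by Lemma~\ref{lem:blocks}, and finally a solution of $D$ by Lemma~\ref{lem:network}. Each step takes polynomial time.
\end{proof}

\section{Sequences of blocking swaps}
\label{sec:swaps}
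Theorem~\ref{thm:pls} does not by itself exclude that a short sequence of blocking swaps always leads to stability. We exclude this using the same gadgets. As in the Chinese rings puzzle, moving one piece will force the next piece to move twice.

\begin{theorem}
\label{thm:exp}
For every $\ell\geq2$ there is an instance with $O(\ell)$ agents, W-utility and symmetric preferences, which meets the restrictions of Theorem~\ref{thm:pls} and has the following property. From some initial arrangement, every sequence of blocking swaps that ends in a stable arrangement has length at least $2^{\ell-1}$.
\end{theorem}
\begin{proof}
We use a network whose first nodes are $h_{i,1},h_{i,2},h_{i,3}$ for $1\leq i<\ell$. We call them \emph{barriers}. They are followed by $x_1,\dots,x_\ell$ and one final node. Only the nodes $x_i$ have ports, and these are as follows.
\[
\begin{array}{c|ccccccccccc}
\text{port}&1&2&3&4&5&6&7&8&9&10&11\\ \hline
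\text{sign}&-&-&+&-&-&+&+&-&+&+&+\\
\text{reader}&h_{i-1,2}&h_{i,1}&h_{i,1}&x_{i+1}&h_{i,2}&h_{i,2}&x_{i+1}&h_{i,3}&h_{i,3}&h_{i-1,1}&h_{i-1,3}
\end{array}
\]
If the listed reader does not exist, the final node reads the port. The clause of $x_1$ is empty, so $x_1$ is always false. The network is not simple, and we will use only part (b) of Lemma~\ref{lem:blocks}.

\begin{claim}
\label{cl:end}
Every settled state has $\pi(x_1)=0$.
\end{claim}
\begin{claimproof}
Call $x_i$ \emph{held} if $\pi(x_i)$ is the number of a critical port read by some $h_{i,k}$. If $\pi(x_1)\neq0$, then $x_1$ is held. Since $x_\ell$ cannot be held, it suffices to show that if $x_i$ is held by $h_{i,k}$, then $x_{i+1}$ is held.

If $k=2$, then $\pi(x_i)\in\{5,6\}$, so $x_{i+1}$ is false. Port $1$ of $x_{i+1}$ is inactive, so $\pi(x_{i+1})\neq0$, and $x_{i+1}$ is at a critical positive port. This is not port $10$ or $11$, because ports $3$ and $8$ of $x_i$ are active. So $x_{i+1}$ is held.

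If $k\in\{1,3\}$, then $\pi(x_i)\in\{2,3,8,9\}$, so $x_{i+1}$ is true. Port $10$ or $11$ of $x_{i+1}$ is inactive, so $\pi(x_{i+1})\neq12$, and $x_{i+1}$ is at a critical negative port. This is not port $1$, because port $5$ or $6$ of $x_i$ is active. So $x_{i+1}$ is held.
\end{claimproof}

Let $\Gamma$ be the block game of this network. Our instance is $J(\Gamma)_W$, which has $O(\ell)$ agents. Call an arrangement \emph{tidy} if it represents sorted placements of both copies of $\Gamma$, and the guard of every barrier pays at most $1$. The hosts then sit with $p_*$.

\begin{claim}
\label{cl:tidy}
If two agents in a tidy arrangement swap, and neither pays more in $J(\Gamma)$ afterwards, then the new arrangement is tidy.
\end{claim}
\begin{claimproof}
We may assume that the agents are in different triangles. Every agent in a plain triangle pays less than $Z$, and $Z<M$. Such an agent cannot move next to a host or into a clash, and a token cannot move to visit a block other than its own. So the swap involves two tokens of one block, or two anchors whose links join the same two blocks.

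In the second case, the links contain two different odd slots of one track. At least one of these slots holds a bead, and the other slot is not a home of that bead. One anchor would thus pay at least $Z$ after the swap, which is excluded.

So the swap is an exchange within a block. No bead leaves its homes, as it would pay at least $Z$. Consider the guard of a barrier $h$. If it takes part in the swap, it still pays at most $1$. Otherwise its payment can exceed $1$ only if a track token arrives to face it and pays $L_h+10$. But in a tidy arrangement every token of a track of $x_1,\dots,x_\ell$ pays at most $L_{x_1}+10<L_h+10$, so this is excluded too.
\end{claimproof}

For the initial arrangement, take sorted placements in which every $x_i$ has a driver on its last slot $s_{22}$. Put the guard of $h_{i,k}$ on the input for port $3k$ of $x_i$, where it faces a key. This arrangement is tidy. By Observation~\ref{obs:ties}(b) and Claim~\ref{cl:tidy}, it stays tidy along any sequence of blocking swaps.

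Fix such a sequence that ends in a stable arrangement, and fix one copy of $\Gamma$. The \emph{location} of $x_i$ is the index of the rail slot that holds one of its drivers. A swap changes it by at most one, since sorted placements with locations $j\neq j'$ differ on at least $|j-j'|+1$ slots. Call $x_i$ \emph{left} if its location is at most $1$, and \emph{right} if its location is at least $19$. A \emph{traversal} of $x_i$ is an interval of the sequence at one end of which $x_i$ is left, and at the other end of which it is right.

The last arrangement represents a sorted stable placement. By Lemma~\ref{lem:blocks}(b) and Claim~\ref{cl:end}, $x_1$ ends at location $0$. So the whole sequence is a traversal of $x_1$.

Let $i<\ell$. During a traversal, $x_i$ passes through the locations $4$, $10$ and $16$, in this order or in reverse. At location $4$, the slots of ports $2$ and $3$ hold neither keys nor drivers. By tidiness, the guard of $h_{i,1}$ then faces a key or a driver at port $10$ of $x_{i+1}$, so $x_{i+1}$ is right. In the same way, $h_{i,2}$ forces $x_{i+1}$ to be left when $x_i$ is at location $10$, and $h_{i,3}$ forces it to be right when $x_i$ is at location $16$. Each traversal of $x_i$ therefore contains two traversals of $x_{i+1}$ that have no swap in common. By induction, the sequence contains $2^{\ell-1}$ traversals of $x_\ell$, no two of which share a swap.
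\end{proof}

\section{Exchange stability (STA) under S-utility}
\label{sec:sum}
The proofs above use $J_W$ only through Observation~\ref{obs:ties}. They therefore also show that the PLS-completeness result of \cite{massand} holds on triangles.

\begin{theorem}
\label{thm:sum}
Consider instances with S-utility, symmetric and strict preferences, negative integer valuations written in binary, and a seat graph made of disjoint triangles.
\begin{enumerate}
\item[(a)] STA is PLS-complete.
\item[(b)] For every fixed integer $\tau\geq1$, it is PLS-hard to find an arrangement in which no swap divides the disutility of both swapping agents by more than $\tau$.
\item[(c)] For every $\ell\geq2$, some instance with $O(\ell)$ agents and valuations of $O(\ell^2)$ bits has an arrangement from which at least $2^{\ell-1}$ blocking swaps are needed to reach stability.
\end{enumerate}
\end{theorem}
\begin{proof}
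For (b), use $J(\Gamma)_S$ with $R=2\tau$ in the proof of Theorem~\ref{thm:pls}. Its valuations have $O(n^2)$ bits. By Observation~\ref{obs:ties}, an arrangement as in (b) is stable in $J(\Gamma)$, so it yields a solution of \textsc{Flip}. Taking $\tau=1$ gives the hardness in (a). Membership in PLS holds because, for symmetric preferences, every blocking swap increases the total S-utility \cite{massand}. For (c), use $J(\Gamma)_S$ with $R=2$ in the proof of Theorem~\ref{thm:exp}.
\end{proof}

\section{Conclusion}
\label{sec:conc}
The complexity of STA with symmetric preferences is now known for all three utility types. It is polynomial under B-utility on every seat graph \cite{rodriguez}. Under W-utility and S-utility it is PLS-complete as soon as components with three vertices are allowed, and agents who swap among themselves may need exponentially many steps to reach stability.

Our reduction relies on each anchor being adjacent to both tokens of a link. It does not determine the complexity when the seat graph is a single cycle, a single path, or a forest. It would also be interesting to know whether the dependence on $k$ in Proposition~\ref{prop:easy} can be taken out of the exponent of $n$.

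\begin{thebibliography}{99}
\bibitem{berriaud} D.~Berriaud, A.~Constantinescu, and R.~Wattenhofer. Stable dinner party seating arrangements. arXiv:2305.09549, 2023.
\bibitem{bodlaender} H.~L. Bodlaender, T.~Hanaka, L.~Jaffke, H.~Ono, Y.~Otachi, and T.~C. van der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898, 2020.
\bibitem{ceylan} E.~Ceylan, J.~Chen, and S.~Roy. Optimal seat arrangement: What are the hard and easy cases? In \emph{Proc.\ IJCAI}, pages 2563--2571, 2023.
\bibitem{haye} M.~de la Haye, P.~Lenzner, F.~Soheil, and M.~Wunderlich. Metric hedonic games on the line. arXiv:2602.05888, 2026.
\bibitem{dumrauf} D.~Dumrauf and T.~S\"u\ss. On the complexity of local search for weighted standard set problems. arXiv:1004.0871, 2010.
\bibitem{edmonds} J.~Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.
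\bibitem{gairing} M.~Gairing and R.~Savani. Computing stable outcomes in symmetric additively separable hedonic games. \emph{Mathematics of Operations Research}, 44(3), 2019.
\bibitem{jpy} D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis. How easy is local search? \emph{Journal of Computer and System Sciences}, 37(1):79--100, 1988.
\bibitem{kawase} S.~Kawase and S.~Miyazaki. Computational complexity of envy-free and exchange-stable seat arrangement problems on grid graphs. arXiv:2411.10719, 2024.
\bibitem{krentel} M.~W. Krentel. On finding and verifying locally optimal solutions. \emph{SIAM Journal on Computing}, 19(4):742--749, 1990.
\bibitem{massand} S.~Massand and S.~Simon. Graphical one-sided markets. In \emph{Proc.\ IJCAI}, pages 492--498, 2019.
\bibitem{rodriguez} J.~Rodr\'iguez. Seat arrangement problems under B-utility and W-utility. arXiv:2406.09965, 2024.
\bibitem{scheder} D.~Scheder and J.~Tantow. PLS-complete problems with lexicographic cost functions: Max-$k$-SAT and Abelian permutation orbit minimization. arXiv:2510.15712, 2025.
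\bibitem{skopalik} A.~Skopalik and B.~V\"ocking. Inapproximability of pure Nash equilibria. In \emph{Proc.\ STOC}, pages 355--364, 2008.
\end{thebibliography}

\end{document}
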